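\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hbar}{\bar{\mathcal{H}}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\sign}{sign}

\title{Learning the Temperature in Distributionally Robust Soft Policy Iteration:\\ Global Convergence with an Order-Optimal Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
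\maketitle

\begin{abstract}
Distributionally Robust Soft Actor-Critic (DR-SAC) rests on a convergence theorem for robust soft policy iteration. That theorem assumes finitely many actions, exact policy evaluation and a fixed temperature, whereas the algorithm acts in a continuous space, moves its critic slowly and learns its temperature from offline data. We prove global convergence without these three assumptions. Let $\gamma$ be the discount factor, $\rho$ the contraction factor of one evaluation phase, and $B$ the range of the policy entropy, which is $\log|\cA|$ for a finite action set. If the temperature learning rate is at most $(1-\gamma)(1-\rho)/(4(1+B)^2)$, then from every initialization the temperature converges and the policies become robustly optimal for its limit. When the limit is positive and the learning rate is constant, the policies converge and meet the entropy target, with an $O(1/k)$ average error. The condition is optimal up to an absolute constant. For $\gamma\ge0.99$, $|\cA|\ge3$ and every uncertainty radius, there is a four-state problem on which convergence fails for all constant learning rates of at least $150(1-\gamma)(1-\rho)/B^2$.
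\end{abstract}

\section{Introduction}

Soft Actor-Critic (SAC; \citealp{sac1,sac2}) maximizes reward plus an entropy bonus, whose weight is called the temperature. To protect the learned policy against changes in the dynamics, \citet{cui} introduced DR-SAC, which evaluates each policy under the worst transition model in a Kullback--Leibler (KL) ball. Their main result, Theorem 3.6 of that paper, states that distributionally robust (DR) soft policy iteration converges to the optimal policy. It requires a finite action set, a full evaluation of every policy, and a temperature that never changes.

DR-SAC meets none of these conditions, and the last is the most serious. Following \citet{sac2}, the algorithm lowers the temperature when the average entropy on the dataset exceeds a target, and raises it otherwise. Each such step changes the objective, so the monotone improvement behind the convergence proof is lost. The step is also based on a critic that still reflects earlier temperatures. Finally, the entropy of the optimal policy on a fixed dataset need not increase with the temperature, so convex duality does not supply a proof.

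We determine, up to an absolute constant, how fast the temperature can be learned without losing convergence. Our contributions are as follows.

\begin{itemize}
\item \textbf{Convergence with a Learned Temperature.} Theorem~\ref{thm:main} proves global convergence for learning rates up to $(1-\gamma)(1-\rho)/(4(1+B)^2)$. It allows general state and action spaces, any number of evaluation sweeps, Polyak averaging and any bounded initial critic. The threshold does not depend on the states, rewards, data distribution, uncertainty radius or initial temperature. The theorem of \citet{cui} is the case of finite actions, exact evaluation and learning rate zero.
\item \textbf{Quantitative Guarantees.} When the limiting temperature is positive, we bound the entropy violation and the suboptimality summed over the whole run, with no monotonicity or uniqueness assumption. Convergence is linear if the entropy curve crosses the target once, with a margin.
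\item \textbf{A Matching Counterexample.} Theorem~\ref{thm:lower} shows that the dependence on each of $\gamma$, $\rho$ and $B$ is necessary. For finite actions, the largest safe learning rate has order $(1-\gamma)/\log^2|\cA|$ under exact evaluation. It has order $\tau(1-\gamma)^2/\log^2|\cA|$ under one critic update with Polyak weight $\tau$.
\end{itemize}

\subsection{Related Works}

\paragraph{Robust RL.} Robust dynamic programming is due to \citet{iyengar} and \citet{nilim}. \citet{kaufman} allow truncated evaluation, and \citet{mai} develop the entropy-regularized theory. Recent work gives strongly polynomial algorithms for particular uncertainty sets \citep{asadi,zhong}, treats continuous state spaces \citep{likuhn}, and regularizes toward the previous policy \citep{lin}.

\paragraph{Rates at a Fixed Temperature.} Regularized policy iteration converges linearly \citep{geist} and locally quadratically \citep{cen,linewton,liu}. The dimension-free quadratic phase of \citet[Theorem 6.13]{liu} begins at errors of order $\alpha(1-\gamma)$, where $\alpha$ is the temperature. Under exact evaluation, one temperature step at our learning rate can move the optimal value by an amount of order $\alpha$. We therefore prove a tracking estimate that holds at every scale (Proposition~\ref{prop:track}).

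\paragraph{Varying the Temperature.} \citet{smirnova} and \citet{laan} analyze annealing schedules, which do not react to the entropy of the policy. \citet{sac2} motivate the feedback rule as approximate dual gradient descent. Guarantees for dual methods in constrained MDPs \citep{ying} use a convex dual function, which is not available here. Two-timescale stochastic approximation \citep{borkar} lets the ratio of the step sizes vanish and does not identify a threshold. \citet{yu} observe that the entropy bonus can distort the comparison between actions with different futures, and our counterexample exploits a dynamic form of this effect. We know of no earlier result that gives the order of the admissible learning rate, even without robustness.

Two standard devices appear in our proofs. Translating a critic until it lies below its Bellman update comes from the theory of modified policy iteration \citep{canbolat}. The passage from an unstable fixed point to almost-everywhere non-convergence follows the saddle-avoidance argument of \citet{lee}.

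\section{Formulation}

\subsection{Notation and Soft Policies}

The state space $\cS$ and action space $\cA$ are standard Borel spaces, and all functions are measurable. The mean reward is $r(s,a)\in[0,R_{\max}]$, and $\gamma\in(0,1)$. We write $\|\cdot\|$ for the supremum norm and $\spn(Q)=\sup Q-\inf Q$. Policies are densities with respect to a measure $\nu$ on $\cA$, with entropy $\cH(\pi)=-\int\pi\log\pi\,d\nu$.

\begin{assumption}\label{ass}
We have $\nu(\cA)=e^B$ with $0<B<\infty$. The class $\Pi$ consists of the stationary policies with $\pi(a\mid s)\le1$.
\end{assumption}

\begin{remark}
For finite $\cA$ and counting measure, $B=\log|\cA|$ and $\Pi$ contains every policy. If $\cA$ is a box and $\nu$ is $M$ times Lebesgue measure, $\Pi$ contains the policies with Lebesgue density at most $M$. Appendix~\ref{app:cap} removes this bound when the temperature has a positive floor.
\end{remark}

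Under Assumption~\ref{ass}, all entropies lie in $[0,B]$. For bounded $\xi:\cA\to\R$, let
\[
\Gamma(\xi)=\min\{1,e^{\xi-c}\},
\]
where $c$ makes the integral equal to one. This $c$ exists and is unique, because the integral falls continuously from $e^B$ to $0$ and is strictly decreasing once it is below $e^B$. If $\pi=\Gamma(\xi)$, then $\xi-\log\pi=c+(\xi-c)_+$, and $\pi=1$ wherever $\xi>c$. Hence every density $\pi'\le1$ satisfies
\begin{equation}\label{eq:three}
\E_{\pi'}[\xi]+\cH(\pi')+\KL(\pi'\|\pi)=c+\E_{\pi'}[(\xi-c)_+]\le c+\int(\xi-c)_+\,d\nu=\E_\pi[\xi]+\cH(\pi).
\end{equation}
So $\Gamma(\xi)$ is the unique maximizer of $\E_\pi[\xi]+\cH(\pi)$. For finite actions it is the softmax. We apply $\Gamma$ to functions on $\cS\times\cA$ state by state.

\subsection{Robust Markov Decision Process}

Given a nominal kernel $p^0$ and a radius $\delta\ge0$, put
\[
\sigma_{s,a}(V)=\inf\{\E_p[V]:\KL(p\|p^0_{s,a})\le\delta\}.
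\]
This is measurable in $(s,a)$ by the scalar dual formula \citep[Proposition 3.3]{cui}. It is monotone and concave in $V$, and $\sigma_{s,a}(V+c)=\sigma_{s,a}(V)+c$ for constants $c$. Our convergence proof uses nothing else about the uncertainty set.

For bounded $Q$ and $\alpha>0$, define
\begin{align*}
F^\pi_\alpha Q(s)&=\E_{a\sim\pi(s)}[Q(s,a)]+\alpha\cH(\pi(s)),&
\cT^\pi_\alpha Q(s,a)&=r(s,a)+\gamma\,\sigma_{s,a}(F^\pi_\alpha Q),\\
F_\alpha Q(s)&=\max_{\pi\in\Pi}F^\pi_\alpha Q(s),&
\cT_\alpha Q(s,a)&=r(s,a)+\gamma\,\sigma_{s,a}(F_\alpha Q).
\end{align*}
The maximum is attained by $\Gamma(Q/\alpha)$. Both Bellman operators are monotone and turn a shift by $c$ into a shift by $\gamma c$, so they are $\gamma$-contractions. Their fixed points are the DR soft $Q$-function $Q^\pi_\alpha$ and its optimum $Q^\star_\alpha=\max_\pi Q^\pi_\alpha$, attained by $\pi^\star_\alpha=\Gamma(Q^\star_\alpha/\alpha)$.

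Set $D=B/(1-\gamma)$. Entropies lie in $[0,B]$ and the uniform policy has entropy $B$, so comparison of the operators gives
\begin{equation}\label{eq:basic}
0\le Q^\star_{\alpha'}-Q^\star_\alpha\le\gamma D(\alpha'-\alpha)\quad(\alpha\le\alpha'),
\qquad
0\le Q^\star_\alpha-\gamma D\alpha\le\frac{R_{\max}}{1-\gamma}.
\end{equation}
The first bound also holds for each $Q^\pi_\alpha$. Thus $Q^\star_0=\lim_{\alpha\downarrow0}Q^\star_\alpha$ is the optimal unregularized robust value over $\Pi$.

\section{Algorithm: DR Soft Policy Iteration with a Learned Temperature}

Let $\mu$ be any distribution on $\cS$, such as that of the states in an offline dataset. Write $h(\pi)=\E_{s\sim\mu}[\cH(\pi(s))]$ and fix a target $\Hbar\in(0,B)$. One evaluation phase consists of $m\in\{1,2,\dots,\infty\}$ sweeps with Polyak weight $\tau\in(0,1]$:
\[
\cE^\pi_\alpha=\big((1-\tau)I+\tau\cT^\pi_\alpha\big)^m,\qquad \rho=(1-\tau+\tau\gamma)^m.
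\]
For $m=\infty$ this means $\cE^\pi_\alpha Q=Q^\pi_\alpha$ and $\rho=0$. In all cases $\cE^\pi_\alpha$ is monotone, fixes $Q^\pi_\alpha$, and turns a shift by $c$ into a shift by $\rho c$. Starting from $\alpha_0>0$ and a bounded $Q_0$, we iterate
\begin{equation}\label{eq:alg}
\begin{aligned}
\pi_{k+1}&=\Gamma(Q_k/\alpha_k)&&\text{(policy improvement)},\\
\log\alpha_{k+1}&=\log\alpha_k-\lambda_k\big(h(\pi_{k+1})-\Hbar\big)&&\text{(temperature adjustment)},\\
Q_{k+1}&=\cE^{\pi_{k+1}}_{\alpha_{k+1}}Q_k&&\text{(policy evaluation)}.
\end{aligned}
\end{equation}
The choice $\lambda_k=0$, $m=\infty$ and $Q_0=Q^{\pi_0}_{\alpha_0}$ gives the iteration analyzed by \citet{cui}. The learning rates may depend on the iterates, which covers the additive temperature step of DR-SAC with a floor (Appendix~\ref{app:additive}).

\subsection{Global Convergence}

\paragraph{DR soft policy improvement.} We first bound how strongly the entropy of the improved policy reacts to the critic and to the temperature. Let
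\[
f(\theta)=h(\pi^\star_{e^\theta})-\Hbar
\]
be the signal that the temperature step would receive from an optimal critic.

\begin{proposition}[Sensitivity of the Entropy]\label{prop:entropy}
If $\spn(\xi-\xi')\le u$, then
\begin{equation}\label{eq:entropy}
\|\log\Gamma(\xi)-\log\Gamma(\xi')\|\le u,\qquad
|\cH(\Gamma(\xi))-\cH(\Gamma(\xi'))|\le B(1-e^{-u}).
\end{equation}
The function $f$ is Lipschitz with constant $(1+B)^2/(1-\gamma)$, and $f(\theta)\to B-\Hbar$ as $\theta\to\infty$.
\end{proposition}

See Appendix~\ref{app:entropy} for the proof.

\paragraph{DR soft policy evaluation.} Adding a constant to the critic does not affect the policy. We therefore measure its error by
\[
U_\alpha(Q)=\sup(Q^\star_\alpha-Q)+\frac{\sup(Q-\cT_\alpha Q)}{1-\gamma},
\]
which is unchanged when a constant is added to $Q$ or to $r$. Let $\omega(u)=\max\{1-e^{-u},(1-\gamma)u\}$.

\begin{proposition}[Tracking a Moving Temperature]\label{prop:track}
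Let $Q$ be bounded, let $\alpha,\alpha'>0$, and put $\pi=\Gamma(Q/\alpha)$ and $U=U_\alpha(Q)$. Then
\begin{gather}
\max\{\spn(Q^\star_\alpha-Q),\ \|Q^\star_\alpha-Q^\pi_\alpha\|\}\le U\le\frac{R_{\max}+\spn(Q)}{1-\gamma},\label{eq:U}\\
U_{\alpha'}(\cE^\pi_{\alpha'}Q)\le U-(1-\rho)\,\alpha\,\omega(U/\alpha)+D|\alpha'-\alpha|.\label{eq:track}
\end{gather}
\end{proposition}

Appendix~\ref{app:track} contains the proof. The factor $1-e^{-u}$ appears in both \eqref{eq:entropy} and \eqref{eq:track}. Whenever the critic is inaccurate enough to mislead the temperature step, it therefore makes a proportional amount of progress.

\paragraph{Temperature adjustment.} This balance yields a Lyapunov function for the whole iteration, and with it our main result.

\begin{theorem}[DR Soft Policy Iteration with a Learned Temperature]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $0\le\lambda_k\le\lambda$ for all $k$, where
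\begin{equation}\label{eq:rate}
0<\lambda\le\frac{(1-\gamma)(1-\rho)}{4(1+B)^2}.
\end{equation}
For every $\alpha_0>0$ and every bounded $Q_0$, iteration \eqref{eq:alg} has the following properties.
\begin{enumerate}
\item[(i)] The temperature converges to some $\alpha_\infty\in[0,\infty)$. Both $Q_k$ and $Q^{\pi_k}_{\alpha_k}$ converge uniformly to $Q^\star_{\alpha_\infty}$. If $h(\pi^\star_\alpha)<\Hbar$ for all small $\alpha$, then $\alpha_\infty>0$.
\item[(ii)] If $\alpha_\infty>0$, then $\log\pi_k\to\log\pi^\star_{\alpha_\infty}$ uniformly. With $\Delta_k=\|Q^\star_{\alpha_k}-Q^{\pi_{k+1}}_{\alpha_k}\|/\alpha_k$,
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\Big(\lambda_k|h(\pi_{k+1})-\Hbar|+\frac{\lambda B}{2}\min\{1,\Delta_k\}\Big)
\le8\Big|\log\frac{\alpha_\infty}{\alpha_0}\Big|+\frac{2(R_{\max}+\spn(Q_0))}{\alpha_0}.
\end{equation}
If moreover $\sum_k\lambda_k=\infty$, then $h(\pi^\star_{\alpha_\infty})=\Hbar$.
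\item[(iii)] Suppose that $\lambda_k=\lambda$ and that, for some $\theta^\star$ and $\zeta>0$,
\begin{equation}\label{eq:margin}
\sign(\theta-\theta^\star)f(\theta)\ge\zeta\min\{1,|\theta-\theta^\star|\}\quad\text{for all }\theta.
\end{equation}
Then $|\log\alpha_k-\theta^\star|+\Delta_k=O\big((1-\lambda\zeta/32)^k\big)$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:main}. For a constant learning rate, \eqref{eq:sum} bounds the average entropy violation over the first $k$ steps by $O(1/(\lambda k))$. The case $\alpha_\infty=0$ cannot be excluded in general: if all actions are equivalent, the optimal policy is uniform at every temperature. Whenever $\alpha_\infty=0$, the policies become optimal for the unregularized robust problem, and \eqref{eq:alg} gives $\sum_k\lambda_k(h(\pi_{k+1})-\Hbar)=+\infty$. The target is then met on weighted average.

\subsection{Sharpness of the Learning Rate}

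Condition \eqref{eq:rate} cannot be relaxed by more than a constant factor, even under \eqref{eq:margin} and with a warm start.

\begin{theorem}[Failure above the Threshold]\label{thm:lower}
Fix $\gamma\in[0.99,1)$, $\delta\ge0$, $\tau\in(0,1]$, $m\in\{1,2,\dots,\infty\}$ and $n\ge3$. There are a robust MDP with four states and $n$ actions, a distribution $\mu$ and a target $\Hbar$ for which \eqref{eq:margin} holds with $\theta^\star=0$ and the following is true. For every constant learning rate
\[
\lambda\ge\frac{150(1-\gamma)(1-\rho)}{\log^2n},
\]
there are initializations $(\alpha_0,Q_0)$ arbitrarily close to $(1,Q^\star_1)$ from which neither $\alpha_k$ nor $\pi_k$ converges.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, shows failure for almost every initialization in a family that contains all pairs $(\alpha_0,Q^\star_\alpha)$. With a fast critic, the temperature overshoots. With a slow critic, a rise in temperature first raises the value of a single action. This lowers the entropy and causes a further rise.

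\begin{remark}
\citet{cui} use $\gamma=0.99$, $\tau=0.005$ and temperature learning rates of at least $3\times10^{-4}$. For these $\gamma,\tau$ and $m=1$, the threshold in Theorem~\ref{thm:lower} is below $7.5\times10^{-5}$. These values therefore do not guarantee convergence of \eqref{eq:alg}. This is a worst-case statement about the idealized iteration and does not predict the behavior of their neural implementation.
\end{remark}

\section{Conclusions}

DR soft policy iteration remains globally convergent with continuous actions, partial evaluation and a learned temperature. The largest learning rate that guarantees this has order $(1-\gamma)(1-\rho)/B^2$, for every uncertainty radius. Our bounds leave the exact constant open. The analysis uses exact expectations and an exact improvement step, and it does not cover sampling noise or non-convex policy classes such as Gaussian actors.

\appendix

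\section{Discussion}

\subsection{The Additive Temperature Step}\label{app:additive}

DR-SAC takes a gradient step on $\alpha(h(\pi)-\Hbar)$ in the variable $\alpha$. With a floor $\alpha_{\min}\in(0,\alpha_0]$ to keep the temperature positive, this step is
\[
\alpha_{k+1}=\max\{\alpha_{\min},\ \alpha_k-\lambda_\alpha(h(\pi_{k+1})-\Hbar)\}.
\]
By the mean value theorem for the logarithm, it has the form \eqref{eq:alg} with $0\le\lambda_k\le\lambda_\alpha/\alpha_{\min}$. If $\lambda=\lambda_\alpha/\alpha_{\min}$ satisfies \eqref{eq:rate}, the policies therefore converge to $\pi^\star_{\alpha_\infty}$. Passing to the limit in the update shows that $h(\pi^\star_{\alpha_\infty})\ge\Hbar$, with equality unless $\alpha_\infty=\alpha_{\min}$.

\subsection{Removing the Density Bound}\label{app:cap}

Let $\cA$ have finite positive volume and allow all policy densities. Suppose that the target is below the maximal entropy and that a floor keeps $\alpha_k\ge\alpha_{\min}>0$. Rescaling $\nu$ shifts all entropies by one constant. If the target is shifted too, the critics are only translated, and the policies and temperatures are unchanged. We may thus take
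\[
B\ge1+\frac{2R_{\max}+\spn(Q_0)}{(1-\gamma)\alpha_{\min}},
\]
and large enough that the shifted target is positive.

Assume \eqref{eq:rate} for this $B$. Appendix~\ref{app:main} shows that $u_k=U_{\alpha_k}(Q_k)/\alpha_k$ never exceeds $\max\{u_0,1\}$. By \eqref{eq:basic} and \eqref{eq:U}, both $Q_k/\alpha_k$ and $Q^\star_\alpha/\alpha$ for $\alpha\ge\alpha_{\min}$ then have span at most $B$. If $\spn(\xi)\le B$, then $e^\xi/\int e^\xi d\nu\le1$, so the density bound never binds. The restricted and unrestricted problems thus have the same iterates and optimal policies, and Theorem~\ref{thm:main} applies to both.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:entropy}}\label{app:entropy}

Let $\pi=\Gamma(\xi)$ and $\pi'=\Gamma(\xi')$. After a translation, $0\le\xi'-\xi\le u$. The normalizing constants then satisfy $0\le c'-c\le u$, which gives $|\log\pi'-\log\pi|\le u$. Since $\KL(\pi'\|\pi)\ge0$ and $-\log\pi\ge0$,
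\begin{equation}\label{eq:cross}
\cH(\pi')\le-\int\pi'\log\pi\,d\nu\le e^u\cH(\pi).
\end{equation}
Hence $\cH(\pi')-\cH(\pi)\le(1-e^{-u})\cH(\pi')\le B(1-e^{-u})$. Symmetry proves \eqref{eq:entropy}.

Next we show that $\theta\mapsto\cH(\Gamma(e^{-\theta}\xi))$ is $(1+B)^2$-Lipschitz for fixed $\xi$. Let $\pi$ and $\pi'$ now be the densities at $\theta$ and $\theta+d$, with $d>0$. Adding their two optimality inequalities shows that $\cH(\pi')\ge\cH(\pi)$. Put $t=e^{-d}$ and $\ell=-\log\pi$. The function $\pi^t$ has the form $\min\{1,\exp(e^{-\theta-d}\xi-c)\}$ and has integral at least one, so $\pi'\le\pi^t$. The first inequality in \eqref{eq:cross} gives
\[
\cH(\pi')-\cH(\pi)\le\int(\pi^t-\pi)\ell\,d\nu\le(1-t)\int\pi^t\ell^2\,d\nu\le d\,\big(\E_\pi[\ell^2]+o(1)\big).
\]
The $o(1)$ term, as $d\to0$, is uniform in $\pi$, because $\nu$ is finite and $x^t\log^2x\to x\log^2x$ uniformly on $(0,1]$. The function $\log^2$ is concave on $[e,\infty)$, and $\E_\pi[e^\ell]=e^B$. Therefore
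\[
\E_\pi[\ell^2]\le\E_\pi[\log^2(e^\ell+e-1)]\le\log^2(e^B+e-1)\le(1+B)^2.
\]
Summing over finer and finer partitions proves the Lipschitz bound.

To compare $f(\theta)$ with $f(\theta+d)$, first change the temperature with the critic fixed, and then change the critic. By \eqref{eq:basic}, the second change perturbs the argument of $\Gamma$ by a function of span at most $\gamma D(1-e^{-d})\le\gamma Dd$. Thus
\[
|f(\theta+d)-f(\theta)|\le\big((1+B)^2+\gamma BD\big)d\le\frac{(1+B)^2}{1-\gamma}\,d.
\]
Finally, \eqref{eq:basic} gives $\spn(Q^\star_\alpha/\alpha)\to0$ as $\alpha\to\infty$. Comparison with the uniform density $\Gamma(0)$ in \eqref{eq:entropy} yields $h(\pi^\star_\alpha)\to B$. \qed

\subsection{Proof of Proposition~\ref{prop:track}}\label{app:track}

We use the following consequence of monotonicity: if $Q\le\cT^\pi_\alpha Q$, then $Q'=\cE^\pi_\alpha Q$ satisfies $Q\le Q'\le\cT^\pi_\alpha Q'$. We begin with a lemma at a fixed temperature.

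\begin{lemma}\label{lem:step}
Suppose that $Q\le\cT_\alpha Q$ and $Q^\star_\alpha-Q\le\alpha u$. Then $\pi=\Gamma(Q/\alpha)$ satisfies
\[
Q^\star_\alpha-\cE^\pi_\alpha Q\le\alpha\big(u-(1-\rho)\omega(u)\big).
\]
\end{lemma}

\begin{proof}
Divide rewards and values by $\alpha$, so that the temperature is one, and drop the subscripts. Since $Q\le\cT Q$ implies $Q\le Q^\star$, the function $X=Q^\star-Q$ takes values in $[0,u]$. For each $g\in\{(1-\gamma)u,\ 1-e^{-u}\}$ we construct a function $\widetilde Q$ with
\begin{equation}\label{eq:barrier}
\widetilde Q\le\cT^\pi\widetilde Q,\qquad Q^\star-u+g\le\widetilde Q\le Q+g.
\end{equation}
This suffices, because then
\[
\cE^\pi Q\ge\cE^\pi\widetilde Q-\rho g\ge\widetilde Q-\rho g\ge Q^\star-u+(1-\rho)g.
\]

For $g=(1-\gamma)u$, take $\widetilde Q=\max\{Q,Q^\star-\gamma u\}$. Then $\cT^\pi\widetilde Q\ge\cT^\pi Q=\cT Q\ge\widetilde Q$, and the other two inequalities are immediate.

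For $g=1-e^{-u}$, let $\varphi(x)=x-e^{-u}(e^x-1)$. On $[0,u]$ this function is concave with slope in $[0,1]$, and $\varphi(0)=0$, $\varphi(u)=u-g$. Take
\[
\widetilde Q=Q^\star-\varphi(X)=Q+e^{-u}(e^X-1).
\]
Only the first inequality in \eqref{eq:barrier} needs proof. Let $Y=FQ^\star-FQ$, which takes values in $[0,u]$. At every state, \eqref{eq:three} with $\pi'=\pi^\star$ and Jensen's inequality give
\[
Y\le\E_{\pi^\star}[X]-\KL(\pi^\star\|\pi)\le\log\E_\pi[e^X].
\]
Consequently
\[
F^\pi\widetilde Q=FQ+e^{-u}(\E_\pi[e^X]-1)\ge FQ+e^{-u}(e^Y-1)=FQ^\star-\varphi(Y).
\]
Fix $(s,a)$ and write $\sigma=\sigma_{s,a}$. Put $y=\sigma(FQ^\star)-\sigma(FQ)\in[0,u]$ and $t=\varphi'(y)\in[0,1]$. The tangent bound $\varphi(Y)\le\varphi(y)+t(Y-y)$ gives
\[
F^\pi\widetilde Q\ge(1-t)FQ^\star+tFQ+ty-\varphi(y).
\]
Since $\sigma$ is monotone and concave, $\sigma(F^\pi\widetilde Q)\ge\sigma(FQ^\star)-\varphi(y)$. Moreover, $\gamma y=(Q^\star-\cT Q)(s,a)\le X(s,a)$. At $(s,a)$ we conclude that
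\[
\cT^\pi\widetilde Q\ge Q^\star-\gamma\varphi(y)\ge Q^\star-\varphi(\gamma y)\ge Q^\star-\varphi(X)=\widetilde Q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
The upper bound in \eqref{eq:U} follows from \eqref{eq:basic} and $\cT_\alpha Q\ge\gamma(\inf Q+\alpha B)$. All other claims are invariant under translations of $Q$, so assume that $\sup(Q-\cT_\alpha Q)=0$. Then $Q\le\cT_\alpha Q=\cT^\pi_\alpha Q$, and hence
\[
Q^\star_\alpha-U\le Q\le Q^\pi_\alpha\le Q^\star_\alpha.
\]
This proves the lower bound in \eqref{eq:U}.

Consider the problem at temperature $\alpha'$ with the constant $\gamma B(\alpha-\alpha')_+$ added to the rewards, and mark its objects with hats. Since entropies lie in $[0,B]$, every $\pi'\in\Pi$ satisfies
\[
\cT^{\pi'}_\alpha\le\widehat\cT^{\pi'}\le\cT^{\pi'}_\alpha+\gamma B|\alpha'-\alpha|.
\]
Therefore $\widehat Q^\star\le Q^\star_\alpha+D|\alpha'-\alpha|$, and $Q':=\widehat\cE^\pi Q\ge\cE^\pi_\alpha Q$. Also $Q\le\widehat\cT^\pi Q$, so $Q'\le\widehat\cT^\pi Q'\le\widehat\cT Q'$. The function $Q'$ differs from $\cE^\pi_{\alpha'}Q$ by a constant. By the invariances of the error measure,
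\[
U_{\alpha'}(\cE^\pi_{\alpha'}Q)=\widehat U(Q')\le\sup(\widehat Q^\star-Q')\le\sup(Q^\star_\alpha-\cE^\pi_\alpha Q)+D|\alpha'-\alpha|.
\]
Lemma~\ref{lem:step} with $u=U/\alpha$ gives \eqref{eq:track}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\theta_k=\log\alpha_k$, $d_k=\theta_{k+1}-\theta_k$, $u_k=U_{\alpha_k}(Q_k)/\alpha_k$ and $\varepsilon=1-\rho$. Condition \eqref{eq:rate}, the inequality $(1+B)^2\ge4B$ and Proposition~\ref{prop:entropy} give
\begin{equation}\label{eq:small}
|d_k|\le\lambda B\le\frac{\varepsilon(1-\gamma)}{16},\qquad
\lambda BD\le\frac\varepsilon4,\qquad
\mathrm{Lip}(f)\le\frac1{4\lambda}.
\end{equation}

\paragraph{Step 1: the critic.} Divide \eqref{eq:track} by $\alpha_{k+1}$. Since $\omega(u)\le u$,
\[
u_{k+1}\le u_k-\varepsilon\omega(u_k)+(e^{|d_k|}-1)(u_k+D).
\]
By \eqref{eq:small}, $e^{|d_k|}-1\le\frac{16}{15}|d_k|\le\varepsilon(1-\gamma)/15$. Using $(1-\gamma)u\le\omega(u)$, we obtain
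\begin{equation}\label{eq:critic}
u_{k+1}\le u_k-\tfrac{14}{15}\varepsilon\omega(u_k)+\tfrac{16}{15}D|d_k|.
\end{equation}
The last term is at most $4\varepsilon/15$. If $u_k\ge1/2$, then $\omega(u_k)>2/7$ and so $u_{k+1}\le u_k$. Otherwise $u_{k+1}<1$. Thus $u_k\le\max\{u_0,1\}$ for all $k$.

\paragraph{Step 2: the temperature.} Let $P(\theta)=\int_0^\theta\sign f(x)\,dx$, which is $1$-Lipschitz. We claim that
\begin{equation}\label{eq:temp}
P(\theta_{k+1})-P(\theta_k)\le-|d_k|+\tfrac83\lambda B\omega(u_k).
\end{equation}
If $|d_k|\le\frac43\lambda B\omega(u_k)$, this follows from the Lipschitz property. Otherwise, suppose first that $d_k<0$. Then $h(\pi_{k+1})-\Hbar\ge|d_k|/\lambda$. By \eqref{eq:entropy} and \eqref{eq:U},
\begin{equation}\label{eq:signal}
|h(\pi_{k+1})-\Hbar-f(\theta_k)|\le B\omega(u_k).
\end{equation}
For every $\theta\in[\theta_{k+1},\theta_k]$, it follows that
\[
f(\theta)\ge\frac{|d_k|}{\lambda}-B\omega(u_k)-\frac{|d_k|}{4\lambda}>0.
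\]
Hence $P$ decreases by exactly $|d_k|$. The case $d_k>0$ is symmetric, and \eqref{eq:temp} is proved.

\paragraph{Step 3: the Lyapunov function.} Let $W_k=P(\theta_k)+3\lambda Bu_k/\varepsilon$. Combining \eqref{eq:small}, \eqref{eq:critic} and \eqref{eq:temp} gives
\begin{equation}\label{eq:lyap}
W_{k+1}-W_k\le-\tfrac15|d_k|-\tfrac2{15}\lambda B\omega(u_k)\le-\tfrac18\big(|d_k|+\lambda B\omega(u_k)\big).
\end{equation}
For every $K$, summation and \eqref{eq:small} yield
\begin{equation}\label{eq:length}
\sum_{k<K}\big(|d_k|+\lambda B\omega(u_k)\big)\le8|\theta_K-\theta_0|+\tfrac32(1-\gamma)u_0.
\end{equation}

\paragraph{Proof of (i).} We have $P(\theta_k)\le W_0$. By Proposition~\ref{prop:entropy}, $P(\theta)\to\infty$ as $\theta\to\infty$, so $(\theta_k)$ is bounded above. If it has a bounded subsequence, \eqref{eq:length} along that subsequence gives $\sum_k|d_k|<\infty$ and $\sum_k\omega(u_k)<\infty$. Then $\alpha_k$ has a positive limit and $u_k\to0$. If it has none, then $\alpha_k\to0$. The latter is impossible when $f<0$ near $-\infty$, since $P(\theta)\to\infty$ as $\theta\to-\infty$ in that case.

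Because $(u_k)$ is bounded, $\alpha_ku_k\to0$ in both cases. By \eqref{eq:basic} and \eqref{eq:U},
\[
e_k:=\|Q^{\pi_{k+1}}_{\alpha_{k+1}}-Q^\star_{\alpha_\infty}\|\le D|\alpha_{k+1}-\alpha_k|+\alpha_ku_k+D|\alpha_k-\alpha_\infty|\longrightarrow0.
\]
The evaluation phase is a $\rho$-contraction toward $Q^{\pi_{k+1}}_{\alpha_{k+1}}$. Hence
\[
\|Q_{k+1}-Q^\star_{\alpha_\infty}\|\le\rho\|Q_k-Q^\star_{\alpha_\infty}\|+2e_k,
\]
and $Q_k\to Q^\star_{\alpha_\infty}$.

\paragraph{Proof of (ii).} Here $Q_k/\alpha_k\to Q^\star_{\alpha_\infty}/\alpha_\infty$ uniformly, so the policies converge by \eqref{eq:entropy}. To obtain \eqref{eq:sum}, let $K\to\infty$ in \eqref{eq:length}, use $\omega(u)\ge\frac12\min\{1,u\}$, and apply \eqref{eq:U} to bound $\Delta_k$ and $u_0$. If $\sum_k\lambda_k=\infty$, the finiteness of the sum forces the limit of $h(\pi_k)$ to equal $\Hbar$.

\paragraph{Proof of (iii).} After adding a constant to $P$, we have $P(\theta)=|\theta-\theta^\star|$. By \eqref{eq:signal}, the quantity $|d_k|+\lambda B\omega(u_k)$ is at least $\lambda|f(\theta_k)|$. It is also at least $\lambda B\omega(u_k)$, and so at least the average of the two. Since $\zeta\le B$ and $3\lambda B/\varepsilon\le1$, \eqref{eq:lyap} gives
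\[
W_k-W_{k+1}\ge\frac\lambda{16}\Big(\zeta\min\{1,|\theta_k-\theta^\star|\}+\frac B2\min\{1,u_k\}\Big)\ge\frac{\lambda\zeta}{32}\min\{1,W_k\}.
\]
Thus $W_k\le1$ after finitely many steps, and from then on it contracts by the factor $1-\lambda\zeta/32$. The claim follows from $\Delta_k\le u_k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need a standard fact about unstable fixed points. We include its proof because our map need not be invertible.

\begin{lemma}\label{lem:null}
Let $\Omega\subset\R^d$ be open and connected. Let $\Psi:\Omega\to\Omega$ be real analytic, with Jacobian determinant not identically zero. If the Jacobian $J$ at a fixed point has an eigenvalue of modulus greater than one, then the points whose orbits converge to that fixed point form a null set.
\end{lemma}

\begin{proof}
Split $\R^d=E_+\oplus E_-$ into the invariant subspaces for eigenvalues of modulus greater than one and at most one. Choose norms on them, and numbers $1<b_-<b_+$, such that $|Jv|\ge b_+|v|$ on $E_+$ and $|Jv|\le b_-|v|$ on $E_-$. Use the maximum of the two norms on $\R^d$. Take a closed ball around the fixed point on which $\Psi-J$ has Lipschitz constant at most $(b_+-b_-)/2$. Let $N$ be the closed set of points whose orbits stay in this ball.

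Suppose that two points of $N$ differ by a vector $v$ with $|v_+|\ge|v_-|$. Their images differ by $v'$ with
\[
|v'_+|\ge\tfrac12(b_++b_-)|v_+|\ge|v'_-|.
\]
Iterating contradicts boundedness unless $v=0$. So $N$ meets each translate of $E_+$ at most once, and it is null by Fubini's theorem. By analyticity, $\Psi$ is a local diffeomorphism outside a null set, so preimages of null sets are null. Every orbit converging to the fixed point starts in $\bigcup_k\Psi^{-k}(N)$.
\end{proof}

\paragraph{The instance.} Let $B=\log n$ and $L=\log(4(n-1))$, so that $B\le L\le2B$. For $i=1,2$, put
\[
G_i=\frac{\gamma^i}{1-\gamma^i},\qquad
\rho_i=(1-\tau+\tau\gamma^i)^m,\qquad
(w_1,w_2)=\begin{cases}(1,0),&\rho\le1/2,\\ \big(\frac\gamma{1+\gamma},1\big),&\rho>1/2.\end{cases}
\]
Then $\rho_1=\rho$. The number $G=w_1G_1-w_2G_2$ equals $G_1$ in the first case and $0$ in the second. The states are $s_0,\dots,s_3$, and $\mu$ is the point mass at $s_0$. In the table, any remaining probability goes to $s_3$.

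\begin{center}
\begin{tabular}{c|c|c|c}
State & Action & Reward & Successor (probability)\\\hline
$s_0$ & $1$ & $b$ & $s_2$ $(\gamma w_2)$\\
$s_0$ & $2,\dots,n$ & $0$ & $s_1$ $(w_1)$\\
$s_1$ & all & $0$ & $s_1$ $(1)$\\
$s_2$ & all & $0$ & $s_2$ $(\gamma)$\\
$s_3$ & $1$ & $0$ & $s_3$ $(1)$\\
$s_3$ & $2,\dots,n$ & $-R$ & $s_3$ $(1)$
\end{tabular}
\end{center}

For each listed probability $q\in(0,1)$, choose the nominal probability $q^0\in[q,1)$ with $\KL(\mathrm{Ber}(q)\|\mathrm{Ber}(q^0))=\delta$. Deterministic transitions are left as listed. The table is then the worst-case model for every $V$ with $V(s_1),V(s_2)\ge V(s_3)$.

Let $q_\theta=\Gamma(e^{-\theta}r(s_3,\cdot))$, and choose $R>0$ so that $\cH(q_0)=B/10$. Define
\[
v(\theta,\theta')=e^{\theta'}\big(B-\cH(q_\theta)\big)-\E_{q_\theta}[r(s_3,\cdot)]>0,\qquad b=L+G\,v(0,0)>0.
\]
Adding $R$ to all rewards makes them nonnegative and only translates the critics. Since $q_\theta$ maximizes $\E_q[r(s_3,\cdot)]+e^\theta\cH(q)$,
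\begin{equation}\label{eq:dv}
\partial_\theta v=(e^\theta-e^{\theta'})\frac{d\cH(q_\theta)}{d\theta},\qquad
\partial_{\theta'}v=e^{\theta'}\big(B-\cH(q_\theta)\big),
\end{equation}
where $d\cH(q_\theta)/d\theta=e^{-2\theta}\mathrm{Var}_{q_\theta}(r(s_3,\cdot))>0$.

If a policy spreads total mass $p$ evenly over actions $2,\dots,n$, its entropy is
\[
\eta(p)=-p\log p-(1-p)\log(1-p)+p\log(n-1).
\]
Set $\Hbar=\eta(1/5)$. The function $\eta$ is concave, and $\eta(1)-\eta(1/5)\ge\frac45\log2-0.501>0$. Hence $\Hbar\in(0,B)$, and $\eta(p)-\Hbar$ has the sign of $p-1/5$.

\paragraph{Reduced dynamics.} For $c\in\R$ and $x_1,x_2>0$, consider the critics
\begin{gather*}
Q(s_3,a)=r(s_3,a)+c,\qquad Q(s_i,a)=c+x_i\quad(i=1,2),\\
Q(s_0,1)=b+c+w_2x_2,\qquad Q(s_0,a)=c+w_1x_1\quad(a\ge2).
\end{gather*}
At temperature $e^\theta$, the improved policy $\pi$ is uniform at $s_1$ and $s_2$, and equals $q_\theta$ at $s_3$. At the new temperature $\alpha'=e^{\theta'}$, the soft value $F^\pi_{\alpha'}Q$ at $s_i$ exceeds that at $s_3$ by $x_i+v(\theta,\theta')>0$, for $i=1,2$. The table therefore applies. The operator $\cT^\pi_{\alpha'}$ preserves this family of critics and sends $x_i$ to $\gamma^i(x_i+v)$. Iteration \eqref{eq:alg} reduces to the map $\Psi(\theta,x)=(\theta',x')$ given by
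\begin{equation}\label{eq:map}
\begin{gathered}
y:=\log\frac p{1-p}=\log(n-1)+e^{-\theta}(w_1x_1-w_2x_2-b),\\
\theta'=\theta-\lambda(\eta(p)-\Hbar),\qquad
x_i'=\rho_ix_i+(1-\rho_i)G_i\,v(\theta,\theta').
\end{gathered}
\end{equation}
This is an analytic self-map of $\R\times(0,\infty)^2$. When $w_2=0$, the coordinate $x_2$ has no influence and we drop it.

The critic $Q^\star_{e^\theta}$ belongs to the family, with $x_i=G_iv(\theta,\theta)$. For this critic,
\[
y+\log4=L(1-e^{-\theta})+e^{-\theta}G\big(v(\theta,\theta)-v(0,0)\big).
\]
By \eqref{eq:dv}, $v(\theta,\theta)$ is increasing. Thus $f(\theta)$ has the sign of $\theta$, and $f'(0)>0$ because $\eta'(1/5)=L$. Also $f$ tends to $-\Hbar$ at $-\infty$ and to $B-\Hbar$ at $+\infty$. This proves \eqref{eq:margin} with $\theta^\star=0$. The unique fixed point of $\Psi$ is $\theta=0$, $x_i=G_iv(0,0)$.

\paragraph{The fixed point is unstable.} Let $\kappa=\frac4{25}\lambda L$. The assumption on $\lambda$ gives
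\begin{equation}\label{eq:kappa}
\kappa B\ge24(1-\gamma)(1-\rho).
\end{equation}
By \eqref{eq:dv}, the linearization of \eqref{eq:map} at the fixed point is
\[
d\theta'=(1-\kappa L)\,d\theta-\kappa(w_1\,dx_1-w_2\,dx_2),\qquad
dx_i'=\rho_i\,dx_i+0.9B(1-\rho_i)G_i\,d\theta'.
\]
Substituting $d\theta=1$ and $dx_i=0.9B(1-\rho_i)G_iz/(z-\rho_i)$ shows that every zero with $|z|>1$ of
\[
\chi(z)=z-1+\kappa L+0.9\,\kappa Bz\left(\frac{w_1G_1(1-\rho_1)}{z-\rho_1}-\frac{w_2G_2(1-\rho_2)}{z-\rho_2}\right)
\]
is an eigenvalue. This function is continuous for real $|z|\ge1$, and $\chi(z)=z+O(1)$ at infinity.

\begin{itemize}
\item Case 1: $\rho\le1/2$. By \eqref{eq:kappa},
\[
\chi(-1)\ge-2+0.9\cdot24\,\gamma\,\frac{(1-\rho)^2}{1+\rho}\ge-2+3.6\gamma>0.
\]
Hence $\chi$ has a zero below $-1$.

\item Case 2: $\rho>1/2$. Write $\varepsilon_i=1-\rho_i$. Bernoulli's inequality gives
\[
1-\tau(1-\gamma^2)\le(1-\tau(1-\gamma))^{1+\gamma},
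\]
so $\rho_2\le\rho^{1+\gamma}$. Thus $\varepsilon_2-\varepsilon_1\ge\rho(1-\rho^\gamma)\ge\gamma\rho\,\varepsilon_1$. At $z=1+\varepsilon_1=2-\rho$, we get
\[
z\,\frac{\varepsilon_2-\varepsilon_1}{\varepsilon_1+\varepsilon_2}\ge\gamma\,\frac{\rho(2-\rho)}{2+\rho}\ge0.3\gamma,
\]
where the last step is equivalent to $(\rho-0.5)(1.2-\rho)\ge0$. Since $w_1G_1=w_2G_2=G_2$, the bracket in $\chi(z)$ equals $-G_2(\varepsilon_2-\varepsilon_1)/(2(\varepsilon_1+\varepsilon_2))$. Therefore
\[
\chi(z)\le\varepsilon_1+\kappa B(2-0.135\gamma G_2).
\]
For $\gamma\ge0.99$ we have $\gamma G_2\ge0.48/(1-\gamma)$ and $2\le0.02/(1-\gamma)$. With \eqref{eq:kappa}, this gives $\chi(z)\le\varepsilon_1(1-24\cdot0.0448)<0$. Hence $\chi$ has a zero above $1+\varepsilon_1$.
\end{itemize}

\paragraph{The Jacobian determinant is not identically zero.} If $m<\infty$, let $x_1\to\infty$ with the other coordinates fixed. Then $d\eta/dy=O(ye^{-y})$ and $\nabla y=O(y)$. The Jacobian tends to a triangular matrix whose diagonal entries are $1$ and the positive numbers $\rho_i$.

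If $m=\infty$, we are in Case 1, and the determinant is $-G_1\,\partial_\theta v\cdot\partial\theta'/\partial x_1$. Here $\partial\theta'/\partial x_1\ne0$ unless $p=1-1/n$. By \eqref{eq:dv}, $\partial_\theta v\ne0$ unless $\theta'=\theta$, that is, unless $p=1/5$.

Lemma~\ref{lem:null} now shows that almost every orbit fails to converge to the fixed point. Such orbits start arbitrarily close to $(1,Q^\star_1)$.

\paragraph{No other limit is possible.} Consider one of these orbits.
\begin{itemize}
\item If $\theta_k\to\theta\in\R$, then $x_i\to G_iv(\theta,\theta)$ and $f(\theta)=0$. The orbit would converge to the fixed point.
\item If $\theta_k\to-\infty$, then $v\to0$ and $x_i\to0$. Since $b>0$, we get $p\to0$, so $\theta_k$ is eventually increasing, a contradiction.
\item Suppose that $\theta_k\to+\infty$. The bound $B-\cH(q_\theta)\le Re^{-\theta}$ gives $v\le R(1+e^{\lambda B})$ along the orbit, so the $x_i$ are bounded. Then $\eta(p)\to B$, so $\theta_k$ is eventually decreasing, a contradiction.
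\end{itemize}
Thus $\theta_k$ has no limit in $[-\infty,\infty]$. The probability $\pi_{k+1}(1\mid s_3)=q_{\theta_k}(1)$ is a continuous, strictly decreasing function of $\theta_k$, so the policies do not converge either. \qed

\end{document}
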